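# Representable monotone operators and intersections of two maximal monotone operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Martínez-Legaz and Svaiter showed that, in finite dimensions, every monotone operator with a lower semicontinuous convex representation is an intersection of maximal monotone operators. We prove that two maximal monotone operators always suffice. More generally, in every real Banach space, the intersection of any nonempty family of maximal monotone operators is the intersection of two maximal monotone operators. A nonempty operator represented by a weak × weak\* lower semicontinuous convex function is such an intersection, except when the domain of its Fitzpatrick function is monotone and strictly larger than its graph. Exceptions exist if and only if the space is infinite dimensional.

Key words: maximal monotone extension, Fitzpatrick function, representable operator, monotone polar.

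Mathematics Subject Classification (2020): 47H05, 46B99, 47H09.

## 1 Introduction and Motivation

Let $X\neq\{0\}$ be a real Banach space and let $M\subset X\times X^*$ be maximal monotone. Fitzpatrick [4] showed that the lower semicontinuous (l.s.c.) convex function

$$\varphi_M(x,x^*):=\sup_{(y,y^*)\in M}\big(\langle x,y^*\rangle+\langle y,x^*\rangle-\langle y,y^*\rangle\big)$$

majorizes the duality product and agrees with it exactly on $M$. Hence, if $M_1$ and $M_2$ are maximal monotone, then $A:=M_1\cap M_2$ and $h:=\max\{\varphi_{M_1},\varphi_{M_2}\}$ satisfy

$$h(x,x^*)\geq\langle x,x^*\rangle,\qquad (x,x^*)\in A\Leftrightarrow h(x,x^*)=\langle x,x^*\rangle. \tag{1}$$

A set $A$ satisfying (1) for some l.s.c. convex $h$ is called *representable*.

The same argument applies to any nonempty family of maximal monotone sets. Martínez-Legaz and Svaiter [6, Theorem 31] proved the converse in finite dimensions: if $\dim X<\infty$ and $A$ is monotone, then

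$$\mathrm{cl}_{\mathcal R}(A)=A^{\mu\mu}. \tag{2}$$

Here $\mathrm{cl}_{\mathcal R}(A)$ is the smallest representable extension of $A$, and $A^{\mu\mu}$ is the intersection of all its maximal monotone extensions. Their proof excludes the points outside $\mathrm{cl}_{\mathcal R}(A)$ one at a time, so it gives no finite bound on the number of extensions needed.

These notions were extended to positive sets of quadratic forms by Simons [10] and by García Ramos, Martínez-Legaz and Simons [5]. Voisei and Zălinescu [11] studied them in locally convex spaces, where the appropriate representing functions are l.s.c. for the weak × weak\* topology. The work closest to ours is that of Bueno, Martínez-Legaz and Svaiter [3], who proved the analogue of (2) in topological vector spaces when the convex hull of $A$ is not monotone. Some restriction is necessary, since $\ell^2$ carries a closed skew operator which is not maximal monotone and has only one maximal monotone extension [1]; see also [11].

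Our main result, Theorem 10 (Section 4), concerns an arbitrary nonempty monotone set $A$ in an arbitrary real Banach space. It provides *two* maximal monotone extensions of $A$ such that

$$M_1\cap M_2=A^{\mu\mu}.$$

Neither reflexivity nor separability is assumed. To our knowledge this is new even in finite dimensions, where it shows that the example (1) accounts for all representable sets. The theorem also gives a necessary and sufficient condition for the weak × weak\* version of (2). In Section 5 we describe all representable sets that violate (2) in reflexive spaces, and we show that (2) fails in every infinite dimensional Banach space.

## 2 Basic Definitions and Results

Throughout, $X\neq\{0\}$ is a real Banach space and $Z:=X\times X^*$, with $\|(x,x^*)\|^2:=\|x\|^2+\|x^*\|^2$. Operators are identified with their graphs. For $z=(x,x^*)$ and $z'=(y,y^*)$, put

$$\pi(z):=\langle x,x^*\rangle,\qquad [z,z']:=\langle x,y^*\rangle+\langle y,x^*\rangle .$$

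Then $\pi(z+z')=\pi(z)+[z,z']+\pi(z')$ and $|[z,z']|\leq\|z\|\,\|z'\|$. The form $[\cdot,\cdot]$ identifies $Z$ with its own dual for the weak × weak\* topology. Orthogonal complements $N^\perp\subset Z$ are taken with respect to this form.

A set $A\subset Z$ is *monotone* if $\pi(a-a')\geq0$ for all $a,a'\in A$. Its *monotone polar* is

$$A^\mu:=\{z\in Z\mid \pi(z-a)\geq0,\ \forall a\in A\}.$$

Thus $A$ is maximal monotone exactly when $A=A^\mu$. If $A$ is monotone, the family $\mathbf M(A)$ of its maximal monotone extensions is nonempty, and [6, Proposition 22]

$$A^\mu=\bigcup_{M\in\mathbf M(A)}M,\qquad A^{\mu\mu}=\bigcap_{M\in\mathbf M(A)}M. \tag{3}$$

Following [6], we call $A$ *pre-maximal monotone* when $\mathbf M(A)$ has a single element.

For a nonempty monotone set $A$, define

$$\varphi_A(z):=\sup_{a\in A}\big([z,a]-\pi(a)\big)=\pi(z)-\inf_{a\in A}\pi(z-a), \tag{4}$$

$$\psi_A(z):=\sup_{y\in Z}\big([z,y]-\varphi_A(y)\big).$$

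We write $\mathrm{ed}(\varphi_A):=\{z\in Z\mid\varphi_A(z)<+\infty\}$. This set is convex and, by (4),

$$A\subset A^\mu=\{z\in Z\mid\varphi_A(z)\leq\pi(z)\}\subset\mathrm{ed}(\varphi_A). \tag{5}$$

For $h:Z\to\mathbb R\cup\{+\infty\}$, let $L(h):=\{z\in Z\mid h(z)=\pi(z)\}$. If $h$ is convex and $h\geq\pi$, then $L(h)$ is monotone [6, Theorem 5].

**Definition 1** *A subset of $Z$ is* representable *if it equals $L(h)$ for a convex function $h\geq\pi$ that is l.s.c. for the norm. It is* weak\* representable *if $h$ can be chosen l.s.c. for the weak × weak\* topology. For a nonempty monotone set $A$, we put*

$$\mathrm{cl}_{\mathcal R^*}(A):=L(\psi_A).$$

The two notions can differ in nonreflexive spaces [11, Remark 1]. Intersections of maximal monotone sets are always weak\* representable, because Fitzpatrick functions are weak × weak\* l.s.c. The next proposition is known (see [11, Sections 2 and 3] and [5, Corollary 2]), and we include its short proof.

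**Proposition 2** *Let $A$ be nonempty and monotone. Then $\psi_A\geq\pi$, the set $\mathrm{cl}_{\mathcal R^*}(A)$ is the smallest weak\* representable extension of $A$, and*

$$\mathrm{cl}_{\mathcal R}(A)\subset\mathrm{cl}_{\mathcal R^*}(A)\subset A^{\mu\mu}.$$

*If $X$ is reflexive, the first inclusion is an equality.*

**Proof.** Let $M\in\mathbf M(A)$. By (5), $\varphi_A\leq\pi$ on $M$, so $\psi_A\geq\varphi_M$. Since $\varphi_M\geq\pi$ and $L(\varphi_M)=M$, we obtain $\psi_A\geq\pi$ and $L(\psi_A)\subset M$. By (3), $L(\psi_A)\subset A^{\mu\mu}$.

The function $\psi_A$ is the biconjugate, with respect to $[\cdot,\cdot]$, of the function equal to $\pi$ on $A$ and to $+\infty$ elsewhere. By the Fenchel–Moreau theorem, it is the largest convex weak × weak\* l.s.c. function that does not exceed $\pi$ on $A$. Hence $L(\psi_A)$ is a weak\* representable extension of $A$. If $h$ is a weak × weak\* l.s.c. convex representation of another extension, then $\pi\leq h\leq\psi_A$, and so $L(\psi_A)\subset L(h)$.

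Finally, weak × weak\* lower semicontinuity implies norm lower semicontinuity. For convex functions the converse holds when $X$ is reflexive. ■

## 3 A Conic Approach to Monotone Extensions

In this section $A$ is a fixed nonempty monotone set. We construct a set $G$ between $A$ and $A^\mu$ with two properties. First, each point of $G$ outside $\mathrm{cl}_{\mathcal R^*}(A)$ satisfies the inequalities defining $A^\mu$ with a positive margin. Second, each monotone extension of $A$ inside $G$ can be enlarged to a maximal monotone set without leaving $G$.

We linearize the monotone relation by the lifting classically used in conformal geometry. Let $V:=Z\times\mathbb R\times\mathbb R$, with $\|(z,s,r)\|^2:=\|z\|^2+s^2+r^2$, and define the symmetric bilinear form

$$(z,s,r)\cdot(z',s',r'):=sr'+s'r-[z,z'].$$

This form is indefinite, and $|u\cdot u'|\leq\|u\|\,\|u'\|$. The middle component of $u\in V$ is denoted by $s(u)$. For $z\in Z$, put $\hat z:=(z,1,\pi(z))$. Then

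$$\hat z\cdot\hat y=\pi(z-y),\qquad \hat z\cdot(y,1,r)=r+\pi(z)-[z,y]. \tag{6}$$

Consider the convex cone

$$P:=\{v\in V\mid s(v)\geq0,\ \ v\cdot\hat a\geq0\ \ \forall a\in A\}.$$

By (4) and (6), it contains every $\hat a$ with $a\in A$, and every $(y,1,r)$ with $r\geq\varphi_A(y)$.

Fix a vector $p\in P$ such that

$$p\cdot p\geq1,\qquad p\cdot\hat a\geq1\quad\forall a\in A. \tag{7}$$

Any $(y,1,r)$ with $y\in\mathrm{ed}(\varphi_A)$ and $r$ large enough will do; a specific choice is made in Section 4. Note that $\|p\|\geq1$. Define

$$\kappa:=\frac1{4\|p\|},\qquad U:=\{v\in P\mid\|v\|\leq\kappa\},\qquad \tilde a:=\frac{\hat a}{p\cdot\hat a}\quad(a\in A).$$

For $a\in A$ and $v,v'\in U$ we have

$$\tilde a\cdot\tilde a=0,\quad p\cdot\tilde a=1,\quad \tilde a\cdot v\geq0,\quad |p\cdot v|\leq\tfrac14,\quad |v\cdot v'|\leq\tfrac1{16}. \tag{8}$$

Let $\Gamma:=\Gamma_1\cup\Gamma_2$, where

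$$\Gamma_1:=\{\tilde a+\tau v+\tau^2p\mid a\in A,\ v\in U,\ \tau\in[0,1]\},\qquad \Gamma_2:=\{p+v\mid v\in U\}.$$

Let $K$ be the set of finite nonnegative linear combinations of elements of $\Gamma$. Then $p\in K\subset P$. Finally, define

$$G:=\{z\in Z\mid\hat z\cdot g\geq0,\ \forall g\in\Gamma\}. \tag{9}$$

**Lemma 3** *One has $A\subset G\subset A^\mu$. Moreover, for each $z\in G\setminus\mathrm{cl}_{\mathcal R^*}(A)$ there is $\theta>0$ such that*

$$\pi(z-a)\geq\theta\,(p\cdot\hat a),\qquad\forall a\in A.$$

**Proof.** The first inclusion holds because $\Gamma\subset P$. The second holds because $\tilde a\in\Gamma_1$ for all $a\in A$.

Let $z\in G\setminus\mathrm{cl}_{\mathcal R^*}(A)$. Then $\psi_A(z)>\pi(z)$, so some $y\in\mathrm{ed}(\varphi_A)$ satisfies $[z,y]-\varphi_A(y)>\pi(z)$. By (6), a small positive multiple $v$ of $(y,1,\varphi_A(y))$ belongs to $U$ and satisfies $\hat z\cdot v<0$. Choose $\tau\in(0,1]$ so small that

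$$\theta:=-\tau\,\hat z\cdot v-\tau^2\,\hat z\cdot p>0.$$

By (9), $\hat z\cdot\tilde a\geq\theta$ for every $a\in A$. This is the required inequality. ■

The next two lemmas will give the extension property of $G$.

**Lemma 4** *Let $M$ be maximal, with respect to inclusion, among the monotone subsets of $G$. Suppose that $u\in V$ satisfies*

$$s(u)>0,\qquad u\cdot g\geq0\quad\forall g\in\Gamma,\qquad u\cdot\hat m\geq0\quad\forall m\in M.$$

*Then $u\cdot u\geq0$.*

**Proof.** After scaling, $u=(y,1,r)$, so that $u\cdot u=2(r-\pi(y))$. Suppose that $r<\pi(y)$. For every $u'\in V$ with $s(u')\geq0$,

$$\hat y\cdot u'=u\cdot u'+(\pi(y)-r)\,s(u')\geq u\cdot u'.$$

Taking $u'\in\Gamma$ gives $y\in G$. Taking $u'=\hat m$, with $m\in M$, gives $y\in M^\mu$. Hence $y\in M$ by maximality. But then $0\leq u\cdot\hat y=r-\pi(y)$, a contradiction. ■

The following argument is modelled on Moreau's decomposition with respect to a cone [8]. Since our form is indefinite and the relevant infimum need not be attained, we take an approximate minimizer and then correct it.

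**Lemma 5** *For every $z\in A^\mu\setminus G$ there is $k\in K$ such that $u:=\hat z+k$ satisfies*

$$u\cdot u<0,\qquad u\cdot g\geq0\quad\forall g\in\Gamma.$$

**Proof.** Take $g_0\in\Gamma$ with $\hat z\cdot g_0<0$. As $\hat z\cdot\hat z=0$, there is $\lambda>0$ such that $(\hat z+\lambda g_0)\cdot(\hat z+\lambda g_0)<0$. Fix $\eta>0$ so small that this inequality remains true when $\hat z$ is replaced by

$$u_0:=\hat z+\eta p.$$

Define

$$J(b):=(u_0+b)\cdot(u_0+b),\qquad\gamma:=\inf_{b\in K}J(b).$$

Then $\gamma<0$.

*Step 1: bounds for $J$.* Write $b\in K$ as a finite sum

$$b=\sum_i\lambda_i(\tilde a_i+\tau_iv_i+\tau_i^2p)+\sum_j\nu_j(p+v'_j),\qquad\lambda_i,\nu_j\geq0.$$

Then $b=c+v+\rho p$, where

$$c:=\sum_i\lambda_i\tilde a_i,\qquad v:=\sum_i\lambda_i\tau_iv_i+\sum_j\nu_jv'_j,\qquad\rho:=\sum_i\lambda_i\tau_i^2+\sum_j\nu_j.$$

Put $w:=p\cdot c=\sum_i\lambda_i$ and $Q:=\sqrt{\rho(\rho+w)}$. Clearly $\rho\leq Q$. By the Cauchy–Schwarz inequality,

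$$\|v\|\leq\kappa\Big(\sum_i\lambda_i\tau_i+\sum_j\nu_j\Big)\leq\kappa\,\rho^{1/2}\Big(w+\sum_j\nu_j\Big)^{1/2}\leq\kappa Q.$$

We have $c\cdot c\geq0$ because $A$ is monotone, and $c\cdot v\geq0$ because $v\in P$. Therefore

$$b\cdot b\geq2\rho w+\rho^2\,p\cdot p+2\rho\,p\cdot v+v\cdot v\geq Q^2-\tfrac12Q^2-\tfrac1{16}Q^2\geq\tfrac14Q^2.$$

Since $z\in A^\mu$, we also have $\hat z\cdot c\geq0$. Thus $u_0\cdot b\geq\eta w-\beta Q$, with $\beta:=\|u_0\|(\kappa+\|p\|)$. It follows that

$$J(b)\geq u_0\cdot u_0+2\eta w-2\beta Q+\tfrac14Q^2.$$

Hence $\gamma$ is finite, and $w$ and $Q$ are uniformly bounded when $J(b)\leq0$. As $p\cdot b\leq w+\|p\|(\kappa+\|p\|)Q$, there is a constant $C$ such that

$$b\in K,\ J(b)\leq0\ \Longrightarrow\ p\cdot(u_0+b)\leq C. \tag{10}$$

*Step 2: an approximate minimizer.* Put $\Lambda:=2+(\kappa+\|p\|)^2$. By (8),

$$g\cdot g\leq2\,\tilde a\cdot v+\Lambda\quad\text{if }g=\tilde a+\tau v+\tau^2p\in\Gamma_1,\qquad g\cdot g\leq\Lambda\quad\text{if }g\in\Gamma_2. \tag{11}$$

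Let $0<\varepsilon<\sqrt{-\gamma}$. Choose $b\in K$ with $J(b)\leq\gamma+\varepsilon^2$, and put $u_1:=u_0+b$. For $g\in\Gamma$ we have $J(b+\varepsilon g)\geq J(b)-\varepsilon^2$, that is,

$$u_1\cdot g\geq-\frac\varepsilon2\,(1+g\cdot g). \tag{12}$$

Since $U$ is bounded, there is $v_0\in U$ such that

$$u_1\cdot v_0\leq u_1\cdot v+\varepsilon,\qquad\forall v\in U. \tag{13}$$

Let $g=\tilde a+\tau v+\tau^2p\in\Gamma_1$. Use (13), and then apply (12) and (11) to $\tilde a+\tau v_0+\tau^2p$. This gives

$$u_1\cdot g\geq u_1\cdot(\tilde a+\tau v_0+\tau^2p)-\varepsilon\geq-\varepsilon\,(\tilde a\cdot v_0+\Lambda+1). \tag{14}$$

For $g\in\Gamma_2$, (12) and (11) give

$$u_1\cdot g\geq-\varepsilon\Lambda. \tag{15}$$

*Step 3: the correction.* Define

$$k_0:=v_0+2(\Lambda+2)p=(p+v_0)+(2\Lambda+3)p\in K.$$

By (7) and (8), $p\cdot g\geq3/4$ for all $g\in\Gamma$. Also, $v_0\cdot g\geq\tilde a\cdot v_0-1$ if $g=\tilde a+\tau v+\tau^2p\in\Gamma_1$, and $v_0\cdot g\geq-1$ if $g\in\Gamma_2$. In these two cases we obtain, respectively,

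$$k_0\cdot g\geq\tilde a\cdot v_0+\Lambda+1\qquad\text{and}\qquad k_0\cdot g\geq\Lambda+1.$$

Comparing with (14) and (15), we see that $u:=u_1+\varepsilon k_0$ satisfies $u\cdot g\geq0$ for all $g\in\Gamma$. Moreover, $u-\hat z=\eta p+b+\varepsilon k_0\in K$.

It remains to estimate $u\cdot u$. Taking $v=0$ in (13) gives $u_1\cdot v_0\leq\varepsilon$, while (10) gives $u_1\cdot p\leq C$. Hence

$$u\cdot u\leq\gamma+\varepsilon^2+2\varepsilon\big(\varepsilon+2(\Lambda+2)C\big)+\varepsilon^2\big(\kappa+2(\Lambda+2)\|p\|\big)^2.$$

None of $\gamma$, $\Lambda$, $C$, $\kappa$, $p$ depends on $\varepsilon$. Since $\gamma<0$, the right-hand side is negative for small $\varepsilon$. ■

**Proposition 6** *Let $B$ be monotone, with $A\subset B\subset G$. Then there is a maximal monotone set $M$ such that $B\subset M\subset G$.*

**Proof.** By Zorn's lemma, $B$ is contained in a set $M$ that is maximal among the monotone subsets of $G$. Let $z\in M^\mu$. Then $z\in A^\mu$.

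Suppose that $z\notin G$, and take $u=\hat z+k$ as in Lemma 5. Since $K\subset P$, we have $s(u)\geq1$. Since $z\in M^\mu$ and $M\subset G$,

$$u\cdot\hat m=\pi(z-m)+k\cdot\hat m\geq0,\qquad\forall m\in M.$$

Lemma 4 now gives $u\cdot u\geq0$, contrary to the choice of $u$.

Thus $z\in G$, and the maximality of $M$ yields $z\in M$. Therefore $M^\mu=M$. ■

## 4 A Characterization of Intersections of Maximal Monotone Operators

We now prove the main theorem. There are two cases, according to whether or not $\mathrm{ed}(\varphi_A)$ is monotone. If it is not, the margin in Lemma 3 allows us to displace points of $G$ in one fixed direction on which $\pi$ is negative.

**Lemma 7** *Let $A$ be nonempty and monotone, and suppose that $\mathrm{ed}(\varphi_A)$ is not monotone. Then there are $e\in Z$ with $\pi(e)<0$ and a set $G$ with $A\subset G\subset A^\mu$ such that:*

1. *Every monotone $B$ with $A\subset B\subset G$ has a maximal monotone extension contained in $G$.*
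2. *For every $z\in G\setminus\mathrm{cl}_{\mathcal R^*}(A)$ there is an integer $n\geq1$ with $z+e/n\in A^\mu$.*

**Proof.** Take $y_1,y_2\in\mathrm{ed}(\varphi_A)$ such that $e:=y_2-y_1$ satisfies $\pi(e)<0$. Put

$$r:=\max\{\varphi_A(y_1)+1,\ \varphi_A(y_2),\ \pi(y_1)+1\},\qquad p:=(y_1,1,r).$$

Then $p\cdot p=2(r-\pi(y_1))\geq1$, and $p\cdot\hat a\geq r-\varphi_A(y_1)\geq1$ for all $a\in A$. So $p\in P$ and (7) holds. Since $r\geq\varphi_A(y_2)$, we also have

$$[e,a]=[y_2,a]-[y_1,a]\leq r+\pi(a)-[y_1,a]=p\cdot\hat a,\qquad\forall a\in A. \tag{16}$$

Define $G$ by (9). Item 1 is Proposition 6.

To prove item 2, let $z\in G\setminus\mathrm{cl}_{\mathcal R^*}(A)$ and take $\theta$ as in Lemma 3. For $0<\delta<\theta$ and $a\in A$, inequalities (16) and (7) give

$$\begin{aligned}\pi(z+\delta e-a)&=\pi(z-a)-\delta[e,a]+\delta[e,z]+\delta^2\pi(e)\\&\geq(\theta-\delta)(p\cdot\hat a)+\delta[e,z]+\delta^2\pi(e)\\&\geq\theta-\delta+\delta[e,z]+\delta^2\pi(e).\end{aligned}$$

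The last expression is independent of $a$ and is positive for all small $\delta$. ■

**Proposition 8** *Let $A$ be nonempty and monotone, and suppose that $\mathrm{ed}(\varphi_A)$ is not monotone. Then there are $M_1,M_2\in\mathbf M(A)$ such that*

$$M_1\cap M_2=\mathrm{cl}_{\mathcal R^*}(A)=A^{\mu\mu}.$$

**Proof.** Take $e$ and $G$ as in Lemma 7, and put

$$G_n:=\{z\in G\mid z+e/n\in A^\mu\},\qquad n\geq1.$$

We choose sets $S_n\subset G_n$ recursively. Given $S_1,\dots,S_{n-1}$, let $S_n$ be maximal among the subsets of $G_n$ for which each of the two sets

$$B_n:=A\cup\bigcup_{j=1}^nS_j,\qquad B'_n:=A\cup\bigcup_{j=1}^n(S_j+e/j)$$

is monotone. Such a set exists by Zorn's lemma, because the empty set is admissible and so is the union of a chain of admissible sets.

The sets $\bigcup_nB_n$ and $\bigcup_nB'_n$ are monotone, and the first is contained in $G$. By item 1 of Lemma 7, the first has a maximal monotone extension $M_1\subset G$. Let $M_2$ be any maximal monotone extension of the second. By Proposition 2 and (3),

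$$\mathrm{cl}_{\mathcal R^*}(A)\subset A^{\mu\mu}\subset M_1\cap M_2.$$

Suppose that some $z\in M_1\cap M_2$ does not belong to $\mathrm{cl}_{\mathcal R^*}(A)$. As $z\in G$, item 2 of Lemma 7 gives $z\in G_n$ for some $n$. We claim that $S_n\cup\{z\}$ is admissible at stage $n$.

The set $B_n\cup\{z\}$ is monotone, being contained in $M_1$. Also, $z+e/n\in A^\mu$. It remains to compare $z+e/n$ with $y+e/j$, where $y\in S_j$ and $j\leq n$. As in [5, Proposition 15], we use the concavity of $\pi$ along $e$. The function

$$f(t):=\pi\big(z+te-(y+e/j)\big),\qquad t\in\mathbb R,$$

is concave because $\pi(e)<0$. We have $f(0)\geq0$, since $z$ and $y+e/j$ belong to $M_2$. We have $f(1/j)=\pi(z-y)\geq0$, since $z$ and $y$ belong to $M_1$. As $0<1/n\leq1/j$, it follows that $f(1/n)\geq0$. This proves the claim.

By the maximality of $S_n$, we get $z\in S_n$. Then both $z$ and $z+e/n$ belong to $M_2$, which is impossible because $\pi(e/n)<0$. ■

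We turn to the second case. The first assertion of the next proposition is due to Voisei and Zălinescu [11, Proposition 5 and Corollary 10].

**Proposition 9** *Let $A$ be nonempty and monotone, and suppose that $M:=\mathrm{ed}(\varphi_A)$ is monotone. Then:*

1. *$M$ is affine and is the only maximal monotone extension of $A$. In particular, $A^{\mu\mu}=M$.*
2. *The linear subspace $N:=M-M$ satisfies $N^\perp\subset N$.*
3. *The function $d(z,y):=\sqrt{\pi(z-y)}$ is a pseudometric on $M$, and $\mathrm{cl}_{\mathcal R^*}(A)$ is the $d$-closure of $A$ in $M$.*

**Proof.** By (3) and (5), each member of $\mathbf M(A)$ is contained in the monotone set $M$, and hence equals it. Since $M$ is convex, a difference of two points of its affine hull is a scalar multiple of a difference of two points of $M$. So the affine hull is monotone, and it equals $M$ by maximality. This proves item 1.

Fix $a_0\in A$ and let $y\in N^\perp$. For all $a\in A$,

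$$\pi(a_0+y-a)=\pi(y)+\pi(a_0-a)\geq\pi(y).$$

By (4), $a_0+y\in M$. Thus $y\in N$, which proves item 2.

The quadratic form $\pi$ is nonnegative on $N$, so $\sqrt\pi$ is a seminorm on $N$ and $d$ is a pseudometric. By (4), $\varphi_A(y)=\pi(y)-d(y,A)^2$ for $y\in M$. Consequently, for $z\in M$,

$$\psi_A(z)-\pi(z)=\sup_{y\in M}\big(d(y,A)^2-d(y,z)^2\big).$$

If $d(z,A)=0$, the supremum is $0$ by the triangle inequality. If $d(z,A)>0$, the choice $y=z$ shows that it is positive. Since $\mathrm{cl}_{\mathcal R^*}(A)\subset A^{\mu\mu}=M$, item 3 follows. ■

**Theorem 10** *Let $X$ be a real Banach space and let $A\subset X\times X^*$ be nonempty and monotone. Then:*

1. *There are maximal monotone extensions $M_1$, $M_2$ of $A$ such that $M_1\cap M_2=A^{\mu\mu}$.*
2. *The equality $\mathrm{cl}_{\mathcal R^*}(A)=A^{\mu\mu}$ fails if and only if $\mathrm{ed}(\varphi_A)$ is monotone and $A$ is not dense in it for the pseudometric $d(z,y)=\sqrt{\pi(z-y)}$.*
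3. *If $X$ is finite dimensional, the extensions in item 1 satisfy $M_1\cap M_2=\mathrm{cl}_{\mathcal R}(A)$.*

**Proof.** If $\mathrm{ed}(\varphi_A)$ is not monotone, items 1 and 2 follow from Proposition 8. If it is monotone, they follow from Proposition 9, with $M_1=M_2=\mathrm{ed}(\varphi_A)$.

Now let $\dim X=n<\infty$. By Proposition 2, $\mathrm{cl}_{\mathcal R}(A)=\mathrm{cl}_{\mathcal R^*}(A)$, so it suffices to rule out the exception in item 2. Suppose that $\mathrm{ed}(\varphi_A)$ is monotone, and let $N$ be as in Proposition 9. Identify $X$ and $X^*$ with $\mathbb R^n$ by means of dual bases. The form $\pi$ is nonnegative on $N$ and negative definite on the $n$-dimensional subspace $\{(x,-x)\mid x\in\mathbb R^n\}$. Hence

$$\dim N\leq n\leq2n-\dim N=\dim N^\perp.$$

Together with $N^\perp\subset N$, this gives $N=N^\perp$. So $\pi$ vanishes on $N$. Thus $d\equiv0$, and $A$ is $d$-dense in $\mathrm{ed}(\varphi_A)$. ■

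**Remark 11** Item 3 contains [6, Theorem 31], which was not used in the proof. The number two is optimal, since one extension suffices only if $A^{\mu\mu}$ is itself maximal monotone.

If the convex hull of $A$ is not monotone, as assumed in [3], then neither is the convex set $\mathrm{ed}(\varphi_A)\supset A$, and Proposition 8 applies. By item 1 of Proposition 9, it also applies to every nonempty monotone set that is not pre-maximal monotone, whatever its convex hull.

In the following corollaries, the empty set is covered by the identity $\emptyset=(X\times\{0\})\cap(X\times\{x^*\})$, where $x^*\neq0$.

**Corollary 12** *In a real Banach space, the intersection of any nonempty family of maximal monotone sets equals the intersection of two maximal monotone sets (not necessarily members of the family).*

**Proof.** By (3), the intersection $A$ of the family satisfies $A=A^{\mu\mu}$. Apply item 1 of Theorem 10. ■

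**Corollary 13** *Let $X$ be finite dimensional. A set $A\subset X\times X^*$ is representable if and only if $A=M_1\cap M_2$ for some maximal monotone sets $M_1$, $M_2$. In that case, $\max\{\varphi_{M_1},\varphi_{M_2}\}$ represents $A$.*

**Proof.** Combine (1) with item 3 of Theorem 10. ■

**Corollary 14** *Let $X$ be a real Banach space and let $A$ be nonempty and weak\* representable. Exactly one of the following holds:*

1. *$A$ is the intersection of two maximal monotone sets.*
2. *$\mathrm{ed}(\varphi_A)$ is monotone and strictly contains $A$.*

**Proof.** We have $A=\mathrm{cl}_{\mathcal R^*}(A)$. If $\mathrm{ed}(\varphi_A)$ is not monotone, Proposition 8 gives item 1. Otherwise $\mathrm{ed}(\varphi_A)$ is the only maximal monotone extension of $A$, so item 1 holds if and only if $A=\mathrm{ed}(\varphi_A)$. ■

**Corollary 15** *Let $H$ be a real Hilbert space, let $D\subset H$ be nonempty, and let $f:D\to H$ be nonexpansive. There are nonexpansive extensions $f_1,f_2:H\to H$ of $f$ such that, whenever $f_1(x)=f_2(x)$, all nonexpansive extensions of $f$ to $H$ agree at $x$.*

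**Proof.** The bijection $(x,x^*)\mapsto(x+x^*,x-x^*)$ carries the monotone subsets of $H\times H$ onto the graphs of nonexpansive maps. By Minty's theorem [7], maximal monotone sets correspond to maps defined on all of $H$. Apply item 1 of Theorem 10 and (3). ■

## 5 Pre-maximal Monotone Operators and the Exceptional Case

The sets in item 2 of Corollary 14 are pre-maximal monotone. We first describe them explicitly in reflexive spaces, and then determine the spaces in which they occur.

**Proposition 16** *Let $X$ be reflexive and let $A\subset Z$. The following are equivalent:*

1. *$A$ is representable, but is not an intersection of maximal monotone sets.*
2. *$A=z_0+S$, where $z_0\in Z$, $N$ is a norm closed monotone linear subspace with $N^\perp\subset N$, and $S$ is a nonempty proper subset of $N$ that is closed in $N$ for the seminorm $\sqrt\pi$.*

**Proof.** Assume item 1. Then $A$ is nonempty and $A=\mathrm{cl}_{\mathcal R^*}(A)\neq A^{\mu\mu}$. By Theorem 10, $\mathrm{ed}(\varphi_A)$ is monotone. Item 2 now follows from Proposition 9, since maximal monotone sets are norm closed.

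Assume item 2. The form $\pi$ vanishes on $N^\perp$, so the closedness of $S$ gives $S+N^\perp=S$. As $X$ is reflexive, $N$ is weak × weak\* closed. Therefore, if $z\notin z_0+N$, there is $y\in N^\perp$ with $[z-z_0,y]\neq0$. For $a\in A$ and $t\in\mathbb R$, we have $a+ty\in A$ and

$$\pi(z-a-ty)=\pi(z-a)-t\,[z-z_0,y].$$

This is unbounded below in $t$, so $\varphi_A(z)=+\infty$. Since also $z_0+N\subset A^\mu$, we obtain $\mathrm{ed}(\varphi_A)=z_0+N$. By Proposition 9,

$$\mathrm{cl}_{\mathcal R^*}(A)=A\neq z_0+N=A^{\mu\mu},$$

which gives item 1. ■

To construct examples in general spaces we need two classical results. By Rosenthal's theorem [9], every bounded sequence in a real Banach space has a subsequence that is either weakly Cauchy or equivalent to the unit vector basis of $\ell^1$. By the Bessaga–Pełczyński selection principle [2], every weakly null sequence whose norms are bounded away from zero has a basic subsequence.

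**Lemma 17** *Let $X$ be infinite dimensional. Then there is a weakly null basic sequence $(x_n)$ in $X$ such that every element $\sum_n\alpha_nx_n$ of its closed linear span satisfies $\liminf_n|\alpha_n|=0$.*

**Proof.** By Riesz's lemma, there is a bounded sequence $(y_n)$ in $X$ with $\|y_n-y_m\|\geq1/2$ for $n\neq m$. Pass to a subsequence given by Rosenthal's theorem.

If $(y_n)$ is equivalent to the unit vector basis of $\ell^1$, take $x_n:=y_n/n$. This basic sequence tends to zero in norm. Convergence of $\sum_n\alpha_nx_n$ implies $\sum_n|\alpha_n|/n<\infty$, and hence $\liminf_n|\alpha_n|=0$.

If $(y_n)$ is weakly Cauchy, let $(x_n)$ be a basic subsequence of the weakly null sequence $(y_{2n}-y_{2n-1})$. Since $\|x_n\|\geq1/2$, convergence of $\sum_n\alpha_nx_n$ implies $\alpha_n\to0$. ■

The next construction adapts the $\ell^2$ example studied by Bauschke, Wang and Yao [1, Section 3]. Up to scaling and inversion, (17) below is the recurrence satisfied by the adjoint of their skew operator.

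**Proposition 18** *Let $X$ be infinite dimensional. Then $Z$ contains a weak\* representable linear subspace that is not an intersection of maximal monotone sets.*

**Proof.** Take $(x_n)$ as in Lemma 17, and let $Y$ be its closed linear span. Extend the coefficient functionals of this basis of $Y$ to functionals $x_n^*\in X^*$. Let $A$ be the linear span of the vectors

$$l_n:=(x_n+x_{n+1},\ x^*_{n+1}-x^*_n),\qquad n\geq1,$$

together with all vectors $(0,y^*)$ such that $y^*$ vanishes on $Y$.

By biorthogonality, $\pi(l_n)=1-1=0$ and $[l_n,l_{n+1}]=-1+1=0$. All other brackets between the spanning vectors vanish termwise. Thus $\pi=0$ on $A$, so $A$ is monotone and, by (4), $\mathrm{ed}(\varphi_A)=A^\perp$.

For $(x,x^*)\in Z$, write $\alpha_n:=\langle x,x_n^*\rangle$ and $\beta_n:=\langle x_n,x^*\rangle$. Then $(x,x^*)\in A^\perp$ if and only if $x\in Y$ and

$$\alpha_{n+1}+\beta_{n+1}=\alpha_n-\beta_n,\qquad\forall n\geq1. \tag{17}$$

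For such a pair, $\langle x,x^*\rangle=\sum_n\alpha_n\beta_n$. By (17),

$$4\sum_{n=1}^m\alpha_n\beta_n=\sum_{n=1}^m\big((\alpha_n+\beta_n)^2-(\alpha_n-\beta_n)^2\big)=(\alpha_1+\beta_1)^2-(\alpha_m-\beta_m)^2.$$

Lemma 17 gives $\beta_m\to0$, and $\alpha_m\to0$ along a subsequence. Therefore

$$\pi(x,x^*)=\tfrac14(\alpha_1+\beta_1)^2,\qquad\forall(x,x^*)\in A^\perp. \tag{18}$$

In particular, $A^\perp$ is monotone. By Proposition 9, it is the only maximal monotone extension of $A$. For $z\in A^\perp$ and $a\in A$ we have $\pi(z-a)=\pi(z)$. So item 3 of that proposition and (18) give

$$R:=\mathrm{cl}_{\mathcal R^*}(A)=\{(x,x^*)\in A^\perp\mid\alpha_1+\beta_1=0\}.$$

The subspace $R$ is weak\* representable, and the only maximal monotone set containing it is $A^\perp$. Finally, $(x_1,x_1^*)$ satisfies (17) and has $\alpha_1+\beta_1=2$. Hence $R\neq A^\perp$. ■

**Theorem 19** *For a real Banach space $X\neq\{0\}$, the following are equivalent:*

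1. *$X$ is finite dimensional.*
2. *Every representable subset of $X\times X^*$ is the intersection of two maximal monotone sets.*
3. *$\mathrm{cl}_{\mathcal R}(A)=A^{\mu\mu}$ for every monotone $A\subset X\times X^*$.*
4. *Every weak\* representable linear subspace of $X\times X^*$ is an intersection of maximal monotone sets.*

**Proof.** Corollary 13 gives $1\Rightarrow2$.

Assume item 2 and let $A$ be monotone. Then $\mathrm{cl}_{\mathcal R}(A)$ is the intersection of two members of $\mathbf M(A)$, so it contains $A^{\mu\mu}$. The reverse inclusion holds because $A^{\mu\mu}$ is a representable extension of $A$. This proves $2\Rightarrow3$.

The implication $3\Rightarrow4$ follows from (3), since weak\* representable sets are representable. Proposition 18 gives $4\Rightarrow1$. ■
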